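# SELECTING CUES WITHOUT CONVEXITY: TRAINING DYNAMICS OF MULTI-TOKEN PREDICTION WITH SOFTMAX ATTENTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-token prediction (MTP) is known to steer linear attention toward cues that predict every supervised future token. The existing proof uses convexity, and for softmax attention the effect has only been observed experimentally. We prove it for softmax attention with frozen readouts. The result allows any number of heads, unequal readout scales, any initialization, and either gradient flow or gradient descent with any constant step size. The data need only contain a jointly predictive cue in each prefix, with that status consistent across prefixes. We show that the scores equal $d\log t+O(\log\log t)$, where $d$ is a max-margin vector given by the density decomposition of a bipartite graph. The coefficient of $\log\log t$ is bounded in terms of a greatest common divisor of block sizes, and this bound is attained. The theorem also covers next-token prediction (NTP), which can withdraw all attention from a jointly predictive cue. Finally, we determine how long selection can take. With $m$ distracting tokens and prefixes of length $L$, gradient flow can require time $\exp(m\log L+O(m))$, and we prove a matching upper bound.

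## 1 INTRODUCTION

Training a language model to predict several future tokens can improve its next-token predictions, even when the extra heads are removed after training (Gloeckle et al., 2024; DeepSeek-AI, 2025). Anonymous (2027) proposed an explanation based on cue selection. In a one-layer linear-attention model with two frozen readouts, they proved that gradient flow produces scores $c^\star\log t+O(\sqrt{\log t})$, where $c^\star$ is supported on the cues that predict both targets.

Linear attention makes that training problem convex. Softmax attention does not, and gradient descent on it can settle on tokens that are only locally optimal (Tarzanagh et al., 2023a;b). MTP supplies natural candidates for such tokens. A cue that predicts only the first target is more useful than one that predicts neither. If it occurs in many prefixes, it can absorb their attention and leave almost no gradient for the jointly predictive cues. Anonymous (2027) report that softmax attention selects the right cues in their synthetic experiments, but their theorem does not cover it. We therefore ask:

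> *Does multi-token supervision always lead softmax attention to the jointly predictive cues, and how long can this take?*

We keep their one-hot tokens and two-stage protocol, normalize the attention by softmax, and weaken their assumptions on the data and the optimizer.

**Our contributions.**

• *Global cue selection.* From every initialization and at every step size, the attention outside the jointly predictive cues is $O(1/t)$. Prefixes may contain repeated tokens, cues that predict only a later target, and several jointly predictive cues. The readout scales need not match (Theorem 3.3).

• *Score growth with a sharp remainder.* The scores follow a max-margin vector that is constant on each side of certain blocks of tokens. In a block with $n_+$ jointly predictive cues and $n_-$ other tokens, the remainder is at most $\frac12(\gcd(n_+,n_-)-1)\log\log t+O(1)$. The coefficient is attained for every value of the gcd (Theorem 3.3 and Proposition 3.4).

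• *Separation from NTP.* Suppose a next-token-compatible cue accompanies a jointly predictive cue everywhere and also occurs elsewhere. Then NTP drives the attention on the jointly predictive cue to zero. This gives opposite predictions on recombined contexts (Sections 4 and 5).

• *Worst-case selection time.* We prove upper and lower bounds of the form $(\Theta(L))^m$. The lower bound holds under all the data assumptions of Anonymous (2027), where linear attention needs only polynomial time (Theorem 6.1).

Appendix A compares these results with earlier work and credits the techniques we use.

## 2 Problem Setup

*Notation.* The vocabulary $\mathcal V$ has size $V\ge2$, and $e_x$ is the one-hot vector of token $x$. For a set $S$, put $\mathbf 1_S=\sum_{x\in S}e_x$. We write $f\asymp g$ for $f=\Theta(g)$. In statements as $t\to\infty$, constants may depend on the data, readouts, initialization and step size.

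### 2.1 Model and Prediction Targets

A sample consists of a prefix $X_i$, written as a matrix of one-hot columns, and targets $y_i^{(1)},\dots,y_i^{(H)}$. The last prefix token is the query $q$. Head $h$ predicts

$$p_h(\cdot\mid X)=\operatorname{softmax}\Big(W_{uv}^{(h)}X\operatorname{softmax}(X^\top W_{kq}e_q)\Big),\qquad h=1,\dots,H.$$

NTP is the case $H=1$. Different queries use different columns of $W_{kq}$, so we fix one query and write $s_x=e_x^\top W_{kq}e_q$.

Let this query have $N$ prefixes, each of length at most $L$. Token $x$ occurs $\nu_{i,x}$ times in prefix $i$ and receives attention

$$a_{i,x}=\frac{\nu_{i,x}e^{s_x}}{Z_i},\qquad Z_i=\sum_u\nu_{i,u}e^{s_u}.$$

We write $a_i(S)=\sum_{x\in S}a_{i,x}$.

### 2.2 Collocations and Contextual Roles

Following Huang et al. (2024) and Anonymous (2027), each token $x$ has an associated output $n_h(x)$ at horizon $h$.

**Definition 2.1** (Full cues and distractors)**.** A token $x$ of prefix $i$ is a *full cue* if $n_h(x)=y_i^{(h)}$ for every $h\le H$. Otherwise it is a *distractor*. These tokens form the sets $\mathcal F_i$ and $\mathcal R_i$.

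The roles depend on the objective. A *near cue* matches the first target but not the second. It is a distractor for two-head MTP and a full cue for NTP.

### 2.3 Structural Data Assumption

**Assumption 1** (Consistent full cues)**.** Every prefix contains a full cue. A token that is a full cue in one prefix is a full cue in every same-query prefix containing it.

A prefix with no distractor has constant loss under the readouts below. We discard such prefixes before defining $N$, and assume that at least one remains. Put

$$\mathcal F=\bigcup_i\mathcal F_i,\qquad \mathcal R=\bigcup_i\mathcal R_i,\qquad \mathcal U=\mathcal F\cup\mathcal R,\qquad U=|\mathcal U|,\qquad m=|\mathcal R|.$$

By Assumption 1, $\mathcal F$ and $\mathcal R$ are disjoint. Scores outside $\mathcal U$ never change.

Anonymous (2027) impose five conditions for $H=2$:

1. The tokens of a prefix are distinct.
2. No cue matches only the second target.
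3. Each prefix has exactly one full cue.
4. For each prefix and head, some output is associated with no token of the prefix.
5. At each horizon, whether a token matches the target is the same in all same-query prefixes containing it.

We call these the *original conditions*. They imply Assumption 1 for both $H=2$ and $H=1$. The consistency requirement that we retain cannot be omitted (Proposition C.4).

## 3 MTP Training and Dynamics

### 3.1 Two-Stage Training

**Stage 1: readouts.** Training each head from zero on one single-token example per token gives

$$\widehat W_{uv}^{(h)}e_x=G_h\big(e_{n_h(x)}-V^{-1}\mathbf 1\big),\qquad G_h>0\tag{1}$$

(Anonymous, 2027, Proposition C.1). We take (1) as the definition of the frozen readouts, with arbitrary gaps $G_h>0$. Appendix G allows more general readouts.

**Stage 2: attention.** For head weights $\omega_h>0$, let

$$\mathcal L(s)=-\sum_{i=1}^N\sum_{h=1}^H\omega_h\log p_h(y_i^{(h)}\mid X_i),\qquad \mathcal E(s)=\mathcal L(s)-\inf\mathcal L.$$

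We treat continuous and discrete training together through

$$\dot s(t)=-\eta\nabla\mathcal L(s(\underline t)),\qquad\eta>0.\tag{2}$$

Gradient flow has $\underline t=t$. Gradient descent with step size $\eta$, linearly interpolated, has $\underline t=\lfloor t\rfloor$.

### 3.2 Attention Dynamics and Cue Selection

Define the *cost* of token $x$ in prefix $i$, and the mean cost, by

$$c_{i,x}=\sum_{h:\,n_h(x)\ne y_i^{(h)}}\omega_hG_h\Big[1-p_h(y_i^{(h)}\mid X_i)+p_h(n_h(x)\mid X_i)\Big],\qquad \bar c_i=\sum_xa_{i,x}c_{i,x}.$$

Set $c_-=\min_h\omega_hG_h/(1+e^{G_h})$, $c_+=2\sum_h\omega_hG_h$ and $\kappa=c_+/c_-$.

**Lemma 3.1** (Score dynamics)**.** *Full cues have cost zero, and distractors have cost in $[c_-,c_+]$. Moreover,*

$$-\partial_{s_x}\mathcal L=\sum_ia_{i,x}(\bar c_i-c_{i,x})=\sum_i\sum_ua_{i,x}a_{i,u}(c_{i,u}-c_{i,x}).\tag{3}$$

Thus each pair of tokens transfers score from the more costly token to the less costly one. The total score is conserved, and full-cue scores increase. Distractors can also gain score from one another, in directions that may change during training.

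A *selection* $T$ consists of nonempty sets $T_i\subseteq\mathcal F_i$. It defines the selected cues $\mathcal S=\bigcup_iT_i$, the bipartite graph $\Gamma=\bigcup_i(T_i\times\mathcal R_i)$, and the vector

$$d(T)=\arg\min_{d\in\mathbb R^{\mathcal U}}\tfrac12\|d\|^2\quad\text{subject to}\quad d_x-d_u\ge1\quad\text{for all }(x,u)\in\Gamma.\tag{4}$$

This is an isotonic regression problem, and the classical density decomposition solves it.

**Proposition 3.2** (Max-margin structure)**.** *Let $A$ be the largest nonempty set of distractors minimizing $|\Gamma(A)|/|A|$, where $\Gamma(A)$ is its neighborhood. Call $A\cup\Gamma(A)$ a block, delete it, and repeat. The blocks partition $\mathcal S\cup\mathcal R$. On a block $B$, the vector $d=d(T)$ is*

$$d_x=\frac{|B\cap\mathcal R|}{|B|}\ge\frac1U\quad(x\in B\cap\mathcal F),\qquad d_u=-\frac{|B\cap\mathcal F|}{|B|}\le-\frac1U\quad(u\in B\cap\mathcal R).$$

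*It vanishes on $\mathcal F\setminus\mathcal S$. The blocks are exactly the level sets of $d+\mathbf 1_{\mathcal R}$ with positive value.*

**Theorem 3.3** (Score concentration under softmax attention)**.** *Suppose Assumption 1 holds. Take any $H\ge1$, any positive $G_h,\omega_h,\eta$, and any $s(0)$. Under gradient flow or gradient descent, the following hold as $t\to\infty$.*

*(i) The excess loss is $\mathcal E(s(t))=\Theta(1/t)$, and $a_i(\mathcal R)=O(1/t)$ for every $i$.*

*(ii) There is a selection $T$ such that $s(t)/\log t\to d=d(T)$, and $T_i$ is the set of maximizers of $d$ on $\mathcal F_i$. The scores of unselected full cues have finite limits.*

*(iii) For every block $B$ and every $x\in B$,*

$$\big|s_x(t)-d_x\log t\big|\le\frac{g_B-1}{2}\log\log t+O(1),\qquad g_B=\gcd\big(|B\cap\mathcal F|,\,|B\cap\mathcal R|\big).$$

*If each prefix has one full cue, then $T_i=\mathcal F_i$. In that case $d$ depends only on which full cues and distractors occur together.*

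*Proof sketch.* *Step 1: Bound the distractor scores.* For a low enough threshold $\beta$, the quantity $\sum_{u\in\mathcal R}(s_u-\beta)_+$ never increases. Distractors above the threshold lose more to full cues than they gain from distractors below it. The full cues therefore retain a positive share of attention, which gives (i). *Step 2: Identify the direction.* Raise every distractor score by $\log t$. Transfers between tokens then decay exponentially in the distance between these shifted scores. An energy identity leaves only finitely many possible limits of $s/\log t$. *Step 3: Bound the remainder.* A block can develop a large internal gap only if both parts have the same proportion of distractors. It therefore splits into at most $g_B$ parts, which drift apart on the scale $\log\log t$. Appendix C contains the full proof.

**Proposition 3.4** (Sharpness)**.** *For every $g\ge1$, there are data satisfying the original conditions that have a single block, with $g_B=g$, and a full cue $f$ such that*

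$$s_f(t)=\tfrac12\log t+\tfrac{g-1}{2}\log\log t+O(1).$$

**Remark 3.5.** Theorem 3.3 is the softmax counterpart of Theorems 3.5 and 4.1 of Anonymous (2027), with weaker hypotheses and a smaller remainder. The two models behave differently. With unequal gaps, the linear max-margin solution can give a near cue a positive coefficient (Anonymous, 2027, Remark C.8). Under softmax, every distractor has coefficient at most $-1/U$, however small the weight or gap of the head that detects it.

## 4 Comparison with Next-Token Prediction

For NTP, a prefix typically has several full cues, since every next-token-compatible token is one. Theorem 3.3 applies, but the selection $T$ is now decided by the trajectory. The next result identifies cues that are always left out.

**Theorem 4.1** (Elimination of dominated cues)**.** *In the setting of Theorem 3.3, let $x,x'\in\mathcal F$. Suppose that $\nu_{i,x'}\ge\nu_{i,x}$ for all $i$, with strict inequality for some $i$, and that $s_{x'}(0)\ge s_x(0)$. Then $x$ is unselected. Its score converges, and $a_{i,x}\le t^{-1/U+o(1)}$ for every $i$.*

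Consider the original conditions with equal initial scores. Let $x$ predict both targets, and let a near cue $x'$ dominate it in the sense of Theorem 4.1 for $H=1$. In each retained prefix containing $x$, the attention on $x$ tends to one under MTP and to zero under NTP. For linear attention, Corollary 4.2 of Anonymous (2027) gives the coefficient comparison $d_{x'}\ge d_x$. Theorem 4.1 is proved in Appendix D.

## 5 Prediction Consequences

### 5.1 From Attention Scores to Predictions

Fix a test prefix with query $q$ and token set $\mathcal X$, all of whose tokens have the readouts (1). Extend $d$ by zero outside $\mathcal U$.

**Theorem 5.1** (Prediction rule)**.** *In the setting of Theorem 3.3, let $\mathcal M=\arg\max_{x\in\mathcal X}d_x$. If $\mathcal M\ne\mathcal X$, the attention outside $\mathcal M$ is $O(t^{-\Delta}\log^Ut)$, where $\Delta=\max_{\mathcal X}d-\max_{\mathcal X\setminus\mathcal M}d$. If $n_h(x)=y$ for all $x\in\mathcal M$, then head $h$ eventually predicts $y$, and*

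$$p_h(y\mid X_{\rm test})\longrightarrow\frac{e^{G_h}}{e^{G_h}+V-1}.$$

This limit is the largest probability that the frozen readout can produce. Softmax attention follows the largest coefficient in the context, whereas linear attention adds coefficients.

### 5.2 Recombination with a Single Full Cue

**Corollary 5.2.** *Suppose each training prefix has one full cue and $\mathcal X\cap\mathcal F=\{x\}$. Then the test attention on $x$ tends to one, and every head $h$ eventually predicts $n_h(x)$.*

**Example 5.3** (Opposite predictions)**.** Train from equal scores on

```
sailor   harbor will ↦ sail west
captain  harbor will ↦ sail home
farmer   field  will ↦ plant wheat
gardener field  will ↦ plant roses
```

Associate each first word with the targets of its line. The other associations are `harbor` ↦ (`sail`, `soon`), `field` ↦ (`plant`, `soon`) and `will` ↦ (`wait`, `soon`).

MTP has one block, with four full cues and three distractors. Under NTP, Theorem 4.1 eliminates the four first words and leaves the block {`harbor`, `field`, `will`}. Both gcds equal one, so the scores are as follows up to $O(1)$.

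| | first words | `harbor`, `field` | `will` |
|---|---|---|---|
| MTP | $\frac37\log t$ | $-\frac47\log t$ | $-\frac47\log t$ |
| NTP | $0$ | $\frac13\log t$ | $-\frac23\log t$ |

On `sailor field will`, MTP puts attention $1-\Theta(1/t)$ on `sailor` and predicts `sail`. NTP puts attention $1-\Theta(t^{-1/3})$ on `field` and predicts `plant`.

## 6 Time to Cue Selection

Let $t_\varepsilon$ be the least time after which $a_i(\mathcal F)\ge1-\varepsilon$ holds permanently for every $i$.

**Theorem 6.1** (Worst-case selection time)**.** *Consider gradient flow from equal scores.*

*(i) Under Assumption 1, for every $\varepsilon\in(0,1)$,*

$$t_\varepsilon\le\frac{\kappa N^2L}{\eta c_-\varepsilon}\,(\kappa L)^m\log\frac{N(\kappa L)^m}{\varepsilon}.$$

*(ii) Let $H=2$, $\omega_1=\omega_2=1$ and $G_1=G_2=G>0$. Let $L\ge1002$, and let $m-1$ be a positive multiple of $L-2$. There are data satisfying the original conditions, with $m$ distractors and $N=m-1$ prefixes of length $L$, for which*

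$$t_{1/2}\ge\frac1{12\eta G}\Big(\frac{L-2}{50}\Big)^{m-1}.$$

For fixed $G$ and $\eta$, the two bounds give $\log t_{1/2}=m\log L+O(m)$ on these data. During the delay, attention rests on one shared near cue, and the second head is wrong on every training prefix. Linear attention fits the same data in time polynomial in $N$ and $\log V$, by the convex loss comparison in Lemma C.4 of Anonymous (2027). Appendix F proves Theorem 6.1.

## 7 Conclusion

MTP selects jointly predictive cues under softmax attention from every initialization and at every constant step size. We have found the leading growth of the scores, a sharp bound on the remainder, and the worst-case selection time. Softmax makes the eventual selection insensitive to the relative strength of the heads, but it can delay that selection exponentially.

The analysis retains one-hot tokens, frozen readouts and a directly trained key-query matrix. The finite-time bounds concern gradient flow. When a prefix has several full cues, we constrain the selected subset but do not give a general formula for it.

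# A Related Work

**Multi-token prediction.** The closest work is Anonymous (2027). We take from it the horizon-wise collocations, the cue roles and the recombination test. Zhong et al. (2025) and Huang et al. (2026) analyze other benefits of MTP, arising in planning tasks.

**Token selection by softmax attention.** Tarzanagh et al. (2023a;b) introduced attention margin problems such as (4) and showed that training can reach locally optimal selections. Global guarantees use additional structure, such as equal scores for non-optimal tokens in those works, nearly orthogonal tokens (Vasudeva et al., 2024), or a loss that is convex in the attention parameters (Li et al., 2024). Wu et al. (2025) characterize the limiting direction in a binary task, assuming that it exists.

The nearest softmax result is that of Huang et al. (2024), who introduced this two-stage protocol. Assumption 1 is the multi-horizon analogue of their exclusion of "confused" tokens. They treat one head with injective collocations and a restriction on token multiplicities, using normalized gradient descent from zero. Their proof keeps the weight of the optimal token above $1/L$ throughout training. That invariant fails for MTP: in Appendix F the weight becomes exponentially small. Lemma C.1 replaces it.

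The amplification of small score advantages behind Theorem 4.1 also appears in Tian et al. (2023) and Varre et al. (2026). Li et al. (2021) proved exponential delays for softmax policy gradient using a chain of states. Our delay comes from a token shared by many prefixes.

**Implicit bias and proof techniques.** Soudry et al. (2018) proved an $O(\log\log t)$ remainder for binary linear classification. With several full cues, our margins remain nonlinear even at late times. Lyu & Li (2020), Ji & Telgarsky (2020) and Cai et al. (2025) establish KKT and directional convergence for homogeneous or nearly homogeneous models once the loss is small. The energy identity in Appendix C.3 is in the spirit of their smoothed margins. The proof of Lemma C.3 adapts the concavity argument of Levine (1973).

Truncated potentials are a standard device in maximum principles. The decomposition in Proposition 3.2 is classical (Barlow et al., 1972; Fujishige, 1980; Goel et al., 2012), and we prove it only to keep the paper self-contained.

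# B Shared Gradient Identities

Let $\ell_i(a)$ be the loss of prefix $i$ as a function of its attention vector. Write $b_i=a_i(\mathcal R)$.

*Proof of Lemma 3.1.* Up to a common shift, head $h$ has logits $G_h\sum_xa_xe_{n_h(x)}$. Hence

$$\partial_{a_x}\ell_i=\sum_h\omega_hG_h\big[p_h(n_h(x)\mid X_i)-\mathbb 1\{n_h(x)=y_i^{(h)}\}\big].$$

Subtracting the same expression for a full cue gives $c_{i,x}$. The logits lie in $[0,G_h]$, so $1-p_h(y_i^{(h)}\mid X_i)\ge1/(1+e^{G_h})$. This gives the lower bound on the costs, and the upper bound is immediate. The chain rule with $\partial_{s_x}a_{i,u}=a_{i,u}(\mathbb 1\{u=x\}-a_{i,x})$ gives (3). □

For $x\in\mathcal F$ and $u\in\mathcal R$, define the transfer $J_{x,u}=\sum_ia_{i,x}a_{i,u}c_{i,u}\ge0$.

**Lemma B.1.** *Under Assumption 1, uniformly in $s$,*

$$c_-\sum_ib_i\le\mathcal E\le c_+\sum_ib_i,\qquad\|\nabla\mathcal L\|+\|\nabla^2\mathcal L\|=O(\mathcal E),\tag{5}$$

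$$-\nabla\mathcal L=\sum_{x,u}J_{x,u}(e_x-e_u)+O(\mathcal E^2),\qquad\sum_{x,u}J_{x,u}=\mathcal E+O(\mathcal E^2).\tag{6}$$

*Proof.* All attention vectors supported on $\mathcal F_i$ have the same loss $\ell_i^\star$. Fix $f\in\mathcal F_i$ and let $a^r=a_i+(1-r)\sum_{u\in\mathcal R_i}a_{i,u}(e_f-e_u)$. Then

$$\ell_i(a_i)-\ell_i^\star=\int_0^1\sum_{u\in\mathcal R_i}a_{i,u}\,c_{i,u}(a^r)\,dr.$$

This lies in $[c_-b_i,c_+b_i]$. It also equals $\bar c_i+O(b_i^2)$, because the costs are smooth on the simplex. Large multiples of $\mathbf 1_{\mathcal F}$ make every $b_i$ arbitrarily small. Hence $\inf\mathcal L=\sum_i\ell_i^\star$, and the first part of (5) follows.

Each nonzero pair term in (3) involves a distractor. That term and its first derivatives are $O(a_{i,x}a_{i,u})=O(b_i)$, which proves the rest of (5). Pairs of distractors contribute $O(b_i^2)$, and $\sum J_{x,u}=\sum_i(1-b_i)\bar c_i$. This proves (6). □

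# C Proofs for MTP Training and Dynamics

Trajectories are locally Lipschitz, and differential relations are understood almost everywhere.

## C.1 The Max-Margin Solution

*Proof of Proposition 3.2.* The vector $\mathbf 1_{\mathcal F}$ is feasible, so (4) has a unique solution $d$. Put $\theta=d+\mathbf 1_{\mathcal R}$. The KKT conditions say that $\theta_x\ge\theta_u$ on every edge and

$$d=\sum_{(x,u)\in\Gamma}\lambda_{x,u}(e_x-e_u),\qquad\lambda\ge0,\qquad\lambda_{x,u}=0\ \text{ unless }\theta_x=\theta_u.\tag{7}$$

Thus $d$ vanishes on $\mathcal F\setminus\mathcal S$ and sums to zero on each level set $B$ of $\theta$. The value of $\theta$ on $B$ is therefore $|B\cap\mathcal R|/|B|$. Every edge satisfies $1/U\le\theta_u\le\theta_x\le1-1/U$, and every token of $\mathcal S\cup\mathcal R$ lies on an edge. This gives the formulas and bounds for the positive level sets.

It remains to identify these sets with the blocks. Let $B$ be the highest level set, with value $\bar\theta$. For nonempty $A\subseteq\mathcal R$, (7) gives

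$$(1-\bar\theta)|A|\le-\sum_{u\in A}d_u\le\sum_{x\in\Gamma(A)}d_x\le\bar\theta\,|\Gamma(A)|.$$

Equality in the first step requires $A\subseteq B$. For $A=B\cap\mathcal R$, feasibility gives $\Gamma(A)\subseteq B\cap\mathcal F$, while $(1-\bar\theta)|A|=\bar\theta|B\cap\mathcal F|$. So equality holds throughout and $\Gamma(A)=B\cap\mathcal F$. Hence $B$ is the first block. Deleting $B$ preserves (7) on the remaining graph, and induction finishes the proof. □

## C.2 Global Selection

Let $\sigma=\min_{x\in\mathcal F}s_x(0)$. Put $\delta=0$ for gradient flow and $\delta=\eta Nc_+$ for gradient descent. By (3), $|s_x(t)-s_x(\underline t)|\le\delta$ for every token.

**Lemma C.1** (A ceiling for distractor scores)**.** *Let $\beta=\sigma-\log(\kappa L)-\delta$. Then*

$$\Phi(t)=\sum_{u\in\mathcal R}(s_u(t)-\beta)_+$$

*is nonincreasing. Consequently, $s_u(t)\le\beta+\Phi(0)$ for all $u\in\mathcal R$, and there is $\alpha>0$ with $a_i(\mathcal F)\ge\alpha$ for all $i$ and $t$.*

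*Proof.* Let $S=\{u\in\mathcal R:s_u(t)>\beta\}$, so that $\dot\Phi=\sum_{u\in S}\dot s_u$. Evaluate attention and costs at time $\underline t$.

At that time, full cues have scores at least $\sigma$, because their scores never decrease. Tokens of $\mathcal R\setminus S$ have scores at most $\sigma-\log(\kappa L)$. Each prefix contains a full cue and has at most $L$ positions, so

$$a_i(\mathcal R\setminus S)\le a_i(\mathcal F)/\kappa.$$

Sum (3) over $S$. Transfers within $S$ cancel, leaving

$$\dot\Phi\le\eta\sum_ia_i(S)\big[c_+a_i(\mathcal R\setminus S)-c_-a_i(\mathcal F)\big]\le0.$$

The last claim holds with $\alpha=\big(1+(L-1)e^{\beta+\Phi(0)-\sigma}\big)^{-1}$. □

*Proof of Theorem 3.3(i).* Let $P_i=\sum_{x\in\mathcal F_i}s_x$. By (3) and Lemma C.1,

$$\dot P_i(t)\ge\eta\alpha c_-b_i(\underline t).\tag{8}$$

If $P_i\to\infty$, some full cue of prefix $i$ has score tending to infinity, and the ceiling gives $b_i\to0$. Otherwise $b_i(\underline t)$ is integrable. It is a step function on unit intervals under gradient descent and is Lipschitz under gradient flow, so it again tends to zero. Thus $\mathcal E(s(\underline t))\to0$.

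By (5), $\log\mathcal E$ is Lipschitz in $s$. The segment from $s(\underline t)$ to $s(t)$ has length $O(\mathcal E(s(\underline t)))$, so $\mathcal E$ varies along it by a bounded factor. The Hessian bound then gives

$$\dot s(t)=-\eta\nabla\mathcal L(s(t))+O\big(\mathcal E(s(t))^2\big).\tag{9}$$

Also $\langle-\nabla\mathcal L,\mathbf 1_{\mathcal F}\rangle\ge\alpha c_-\sum_ib_i\ge\alpha\mathcal E/\kappa$. Together with (5), this shows $\|\nabla\mathcal L\|\asymp\mathcal E$ along the trajectory. For large $t$,

$$-\dot{\mathcal E}=\eta\|\nabla\mathcal L\|^2+O(\mathcal E^3)\asymp\mathcal E^2.$$

Integration gives $\mathcal E\asymp1/t$, and (5) gives $b_i=O(1/t)$. □

## C.3 Convergence in Direction

Set $\tau=\log t$, and let a prime denote $d/d\tau$. Define

$$j_{x,u}=\eta tJ_{x,u}(s(t)),\qquad\mu=\eta t\,\mathcal E(s(t))\asymp1,\qquad v=s+\tau\mathbf 1_{\mathcal R}.$$

**Lemma C.2** (Localization of transfers)**.** *As $\tau\to\infty$,*

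$$s'=\sum_{x,u}j_{x,u}(e_x-e_u)+O(e^{-\tau}),\qquad\sum_{x,u}j_{x,u}=\mu+O(e^{-\tau}),\tag{10}$$

$$\mu'=\mu-\|s'\|^2+O(e^{-\tau}),\tag{11}$$

$$j_{x,u}\le Ce^{-|v_x-v_u|}.\tag{12}$$

*Proof.* Equation (10) follows from (6) and (9). In particular, $s'=O(1)$. Next, $\mu'=\mu+\langle\eta t\nabla\mathcal L,s'\rangle$, and (9) gives $\eta t\nabla\mathcal L=-s'+O(1/t)$. This proves (11).

Suppose prefix $i$ contains $x\in\mathcal F$ and $u\in\mathcal R$. The ratio $a_{i,u}/a_{i,x}$ is within a factor $L$ of $e^{s_u-s_x}$. Therefore

$$ta_{i,x}a_{i,u}\le La_{i,x}^2e^{v_u-v_x}\qquad\text{and}\qquad ta_{i,x}a_{i,u}\le L(ta_{i,u})^2e^{v_x-v_u}.$$

Since $a_{i,x}\le1$ and $ta_{i,u}=O(1)$, these inequalities prove (12). □

Transfers inside a set cancel. Hence, whenever $|v_x-v_y|\ge D$ for all $x\in S$ and $y\in\mathcal U\setminus S$,

$$\Big|\sum_{x\in S}s_x'\Big|\le C(e^{-D}+e^{-\tau}).\tag{13}$$

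*Proof of Theorem 3.3(ii).* **Slow variation.** Let $z=s/\tau$, which is bounded for $\tau\ge1$. For $x\in\mathcal F$ and $u\in\mathcal R$, we have $s_x-s_u=\tau+v_x-v_u$. By (12), $j_{x,u}|v_x-v_u|=O(1)$. Thus (10) gives

$$\langle z,s'\rangle=\mu+O(1/\tau).$$

Using $\tau z'=s'-z$ and (11), we obtain

$$\tau^2\|z'\|^2=\|z\|^2-\mu-\mu'+O(1/\tau).$$

It follows that

$$\Big(\tfrac12\|z\|^2+\frac\mu\tau\Big)'=\frac{\mu-\|z\|^2+\mu'}\tau+O(\tau^{-2})=-\tau\|z'\|^2+O(\tau^{-2}).$$

Hence $\int^\infty\tau\|z'\|^2d\tau<\infty$. By Cauchy–Schwarz,

$$\sup_{\tau\le r\le2\tau}\|z(r)-z(\tau)\|\longrightarrow0.$$

**Existence of the limit.** Suppose $z(\tau_k)\to d$ with $\tau_k\to\infty$. Put $\theta=d+\mathbf 1_{\mathcal R}$, and let $B$ be a level set of $\theta$. On $[\tau_k,2\tau_k]$, the ratio $v/\tau$ tends uniformly to $\theta$. So (13) applies to $B$ there, with $D$ proportional to $\tau$.

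Integrating over this interval and dividing by $\tau_k$ gives $\sum_{x\in B}d_x=0$. Thus $\theta$ equals $|B\cap\mathcal R|/|B|$ on $B$, which leaves finitely many possibilities for $d$. The limit set of a bounded continuous curve is connected. Therefore $z$ converges.

**Identification.** Let $d$ be the limit and $T_i=\arg\max_{x\in\mathcal F_i}d_x$. For $u\in\mathcal R_i$,

$$L^{-1}\exp\Big(s_u-\max_{x\in\mathcal F_i}s_x\Big)\le\frac{a_{i,u}}{a_i(\mathcal F)}=O(1/t).$$

So $d$ is feasible for (4).

If $d_x-d_u\ne1$, then $j_{x,u}\to0$ by (12). If $(x,u)\notin\Gamma$, every prefix containing both tokens has $x\notin T_i$. In such a prefix $a_{i,x}\to0$ and $ta_{i,u}=O(1)$, so again $j_{x,u}\to0$. Average (10) over $[1,\tau]$ and pass to a subsequence along which the averages of all $j_{x,u}$ converge. Their limits satisfy (7), and hence $d=d(T)$.

Finally, let $x\in\mathcal F\setminus\mathcal S$. Every prefix containing $x$ has a token with a strictly larger coefficient, so $a_{i,x}=O(t^{-\epsilon})$ for some $\epsilon>0$. By (3), $\dot s_x=O(t^{-1-\epsilon})$, and $s_x$ converges. □

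## C.4 The Remainder

Put $\rho=s-\tau d=o(\tau)$ and $\theta=d+\mathbf 1_{\mathcal R}$, so that $v=\tau\theta+\rho$. There is $\gamma\in(0,1)$ such that, for large $\tau$, tokens in different level sets of $\theta$ satisfy $|v_x-v_y|\ge\gamma\tau$. Transfers between level sets are therefore $O(e^{-\gamma\tau})$.

**Lemma C.3** (Finite energy of the remainder)**.** *We have $\int^\infty\|\rho'\|^2d\tau<\infty$. In particular,*

$$\sup_{0\le r\le1}\|\rho(\tau+r)-\rho(\tau)\|\longrightarrow0.\tag{14}$$

*Proof.* A full cue $x$ and a distractor $u$ in the same block satisfy $d_x-d_u=1$ and $\rho_x-\rho_u=v_x-v_u$. By (10) and (12),

$$\langle d,s'\rangle=\mu+O(e^{-\gamma\tau}),\qquad\langle\rho,s'\rangle=O(1).$$

The first relation and (11) give

$$(\mu+\langle d,\rho\rangle)'=-\|s'\|^2+2\langle d,s'\rangle-\|d\|^2+O(e^{-\gamma\tau})=-\|\rho'\|^2+O(e^{-\gamma\tau}).$$

Let $I(\tau)=\int_1^\tau\|\rho'\|^2$. Since $\mu$ is bounded, $-\langle d,\rho\rangle=I+O(1)$. Thus, for some constant $C_0$,

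$$\langle\rho,\rho'\rangle=\langle\rho,s'\rangle-\langle d,\rho\rangle\ge I-C_0=:Q.$$

Suppose that $I\to\infty$. Eventually $Q\ge1$ and $R:=\|\rho\|>0$, with $R'\ge Q/R$. Then

$$Q'=\|\rho'\|^2\ge(R')^2\ge R'Q/R.$$

So $Q/R$ is nondecreasing, and $R'$ is bounded below by a positive constant. This contradicts $R=o(\tau)$. Hence $I$ is bounded, and (14) follows by Cauchy–Schwarz. □

*Proof of Theorem 3.3(iii).* Fix a block $B$, and put $g=g_B$ and $w=|B|/g$. The value $\theta_B=|B\cap\mathcal R|/|B|$ has denominator $w$ in lowest terms. By (13) and $\sum_Bd_x=0$, the sum $\sum_B\rho_x$ is bounded.

**Location of large gaps.** Let $S$ be a nonempty proper subset of $B$. Call $\min_S\rho-\max_{B\setminus S}\rho$ its *gap*. If the gap is at least $D\ge0$, then (13) gives

$$\Big|\sum_{x\in S}(\rho_x'+d_x)\Big|\le C(e^{-D}+e^{-\gamma\tau}).\tag{15}$$

Suppose the gap is at least $K\ge1$ at a large time $\tau$. By (14), it stays at least $K-1$ on $[\tau,\tau+1]$. Integrating (15) and using (14) again gives

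$$\Big|\sum_{x\in S}d_x\Big|\le Ce^{1-K}+o(1).$$

The sum equals $\theta_B|S|-|S\cap\mathcal R|$, which is a multiple of $1/w$. Fix $K$ with $Ce^{1-K}<1/(2w)$. For all large $\tau$, we conclude that

$$S\text{ has gap at least }K\quad\Longrightarrow\quad\sum_{x\in S}d_x=0\ \text{ and }\ w\text{ divides }|S|.\tag{16}$$

Sort the entries of $\rho$ on $B$ in decreasing order and cut the list into $g$ consecutive groups of size $w$. By (16), each group has diameter at most $wK$. Denote the group means by $\bar\rho_1\ge\dots\ge\bar\rho_g$.

**A barrier.** Let $D=\log\tau+D_0$, with $D_0$ to be chosen. For $S\subseteq B$ of size $kw$, where $0\le k\le g$, define

$$\psi_S=\frac1w\sum_{x\in S}\rho_x-\frac{k(g-k)}2D,\qquad\Psi=\max_S\psi_S.$$

At almost every time, $\Psi'=\psi_S'$ for every maximizing $S$. Such a set consists of the first $k$ groups, for some ordering of ties. If $k=0$ or $k=g$, then $\Psi$ is bounded by a constant independent of time.

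Suppose $0<k<g$. Comparing with the first $k-1$ and the first $k+1$ groups gives

$$\bar\rho_k\ge\tfrac12(g-2k+1)D,\qquad\bar\rho_{k+1}\le\tfrac12(g-2k-1)D.$$

So $S$ has gap at least $D-2wK$, which exceeds $K$ for large $\tau$. By (15) and (16),

$$\psi_S'\le\frac{Ce^{2wK-D_0}}\tau+Ce^{-\gamma\tau}-\frac1{2\tau}.$$

This is negative once $D_0$ is fixed large enough and $\tau$ is large. Thus $\Psi$ decreases whenever it exceeds a fixed constant, and so it is bounded above.

Taking $k=1$ gives $\bar\rho_1\le\frac{g-1}2\log\tau+O(1)$. Taking $k=g-1$ and using $\sum_B\rho_x=O(1)$ gives $\bar\rho_g\ge-\frac{g-1}2\log\tau-O(1)$. The groups have bounded diameter, which proves (iii). □

## C.5 Sharpness

*Proof of Proposition 3.4.* The case $g=1$ of the construction below follows from Theorem 3.3, so let $g\ge2$. Use the prefixes $(f_k,u_k,\dots,u_1)$ for $1\le k\le g$, with query $u_1$ and a common target pair. Each $f_k$ matches both targets, and each $u_k$ matches neither. With an unused output, the original conditions hold.

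The vector $d=\frac12\sum_k(e_{f_k}-e_{u_k})$ is feasible and satisfies (7). There is one block, with $g_B=g$. Since $a_{l,f_l}\to1$,

$$j_{f_l,u_k}\asymp e^{\rho_{u_k}-\rho_{f_l}}\quad(k\le l),\qquad j_{f_l,u_k}=0\quad(k>l).$$

Put $Y_k=\frac12\sum_{l>k}(\rho_{f_l}+\rho_{u_l})$. Then $Y_0$ is constant, $Y_g=0$, and (10) gives

$$2Y_k'=\sum_{r\le k<l}j_{f_l,u_r}+O(e^{-\tau}).$$

By (14), each transfer $j_{f_l,u_r}$ with $r<l$ has integral tending to zero over $[\tau,\tau+1]$. The integral of $s_{f_k}'$ over this interval tends to $1/2$, so the integral of $j_{f_k,u_k}$ does too. Applying (14) once more gives $\rho_{f_k}-\rho_{u_k}=O(1)$. Both entries therefore equal $Y_{k-1}-Y_k+O(1)$. For $0<k<g$ and some $c>0$, it follows that

$$Y_k'\ge c\,e^{Y_{k-1}-2Y_k+Y_{k+1}}-O(e^{-\tau}).$$

Let $\chi_k=Y_k-\frac12k(g-k)(\log\tau-D_0)$. If an interior index $k$ minimizes $\chi_k$, then $Y_{k-1}-2Y_k+Y_{k+1}\ge D_0-\log\tau$. For large $D_0$ and $\tau$, this gives

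$$\chi_k'\ge(ce^{D_0}-g^2)/\tau-O(e^{-\tau})>0.$$

Since $\chi_0$ and $\chi_g$ are constant, $\min_k\chi_k$ is bounded below. Hence $\rho_{f_g}=Y_{g-1}+O(1)\ge\frac{g-1}2\log\tau-O(1)$. Theorem 3.3(iii) gives the reverse inequality. □

## C.6 Role of the Structural Assumption

**Proposition C.4.** *There are two-head data satisfying the first four original conditions for which suitable scores put arbitrarily nearly all attention on every prefix's full cue, yet gradient flow from equal scores drives the full-cue attention in one prefix to zero.*

*Proof.* Take distinct outputs $A,B,C,D,E,F$ and associations

$$q\mapsto(A,B),\qquad x\mapsto(A,C),\qquad u\mapsto(D,C),\qquad f_k\mapsto(E,F)\quad(1\le k\le M).$$

Prefix $0$ is $(x,u,q)$ with targets $(A,B)$. Prefix $k$ is $(f_k,q)$ with targets $(E,F)$. Scores with $s_{f_k}\gg s_q\gg s_x,s_u$ select every full cue.

Lemma 3.1 holds prefix by prefix. Shift the initial scores to zero, and let $f$ be the common score of the $f_k$. Define the increasing functions

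$$\Lambda(t)=\eta\int_0^ta_{0,q}\bar c_0,\qquad W(t)=\eta\int_0^ta_{0,x}a_{0,u}(c_{0,u}-c_{0,x}).$$

Here $c_{0,u}-c_{0,x}\ge c_-$, because $x$ and $u$ have the same second association. Equation (3) gives

$$s_q=\Lambda-Mf,\qquad W-\Lambda\le s_x\le W,\qquad s_x+s_u=-\Lambda.$$

While $\Lambda\le1$, we have $-1\le f-s_q\le(M+1)f$ and $Z_0\le5e^W$. Hence $\dot f\ge ce^{-(M+1)f}$ and $\dot W\ge ce^{-2W}$, with $c>0$ independent of $M$. Integration gives

$$a_{0,q}\le e^{s_q-s_x}\le e^2\big(1+c(M+1)t\big)^{-M/(M+1)}(1+2ct)^{-1/2}.$$

For $M\ge3$, the right side is at most $e^2(1+ct)^{-5/4}$. By dominated convergence, its integral over $[0,\infty)$ tends to zero as $M\to\infty$. Since $\dot\Lambda\le\eta c_+a_{0,q}$, for large $M$ the function $\Lambda$ never reaches one. The displayed bound then holds for all time, and $a_{0,q}\to0$. □

# D Proof of the NTP Comparison

*Proof of Theorem 4.1.* For a full cue, (3) reads

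$$\dot s_x=\eta e^{s_x}\sum_i\nu_{i,x}\bar c_i/Z_i,$$

with the right side evaluated at $\underline t$. Every retained prefix has $\bar c_i>0$. Writing $\Delta=s_{x'}-s_x$, we obtain

$$\dot s_{x'}>e^{\Delta(\underline t)}\dot s_x>0.$$

Since $\Delta(0)\ge0$, the function $\Delta$ is strictly increasing. For $t\ge1$ we have $\dot s_{x'}\ge e^{\Delta(1)}\dot s_x$, and hence $d_{x'}\ge e^{\Delta(1)}d_x$ with $\Delta(1)>0$.

If $x\in T_i$, then $d_x>0$ by Proposition 3.2, so $d_{x'}>d_x$. But $x'\in\mathcal F_i$, which contradicts the maximality of $d_x$ on $\mathcal F_i$. Thus $x$ is unselected and its score converges. Every prefix contains a cue with coefficient at least $1/U$, which gives the attention bound. □

# E Proofs for Prediction Consequences

*Proof of Theorem 5.1 and Corollary 5.2.* By Theorem 3.3, every token satisfies $|s_x-d_x\log t|\le\frac U2\log\log t+O(1)$. This includes unselected and unseen tokens, whose scores are bounded. For $x\in\mathcal M$ and $u\in\mathcal X\setminus\mathcal M$, it follows that $e^{s_u-s_x}=O(t^{-\Delta}\log^Ut)$. Summing over the test positions gives the attention bound.

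If $n_h=y$ on $\mathcal M$, the logits converge to $G_he_y$ up to a common shift. This proves the theorem. In the corollary, $d_x\ge1/U$ and every other test token has coefficient at most zero, so $\mathcal M=\{x\}$. □

# F Proofs for the Selection Time

Attention is invariant under a common shift of the scores, so we take $s(0)=0$.

## F.1 Upper Bound

*Proof of Theorem 6.1(i).* Lemma C.1 gives $e^{s_u}\le(\kappa L)^{m-1}$ for every distractor. We may therefore take $\alpha=(\kappa L)^{-m}$. Put $\varepsilon'=\varepsilon/(\kappa N)$ and $\Lambda=\log(N/(\alpha\varepsilon))$.

At a time when $b_i>\varepsilon'$, each $x\in\mathcal F_i$ satisfies $\varepsilon'<L(\kappa L)^{m-1}e^{-s_x}$, so $s_x<\Lambda$. At such a time $P_i\le L\Lambda$, and (8) gives $\dot P_i\ge\eta\alpha c_-\varepsilon'$. Since $P_i$ increases from zero, these times have total measure at most $L\Lambda/(\eta\alpha c_-\varepsilon')$.

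Summing over $i$, there is a time

$$t_0\le\frac{NL\Lambda}{\eta\alpha c_-\varepsilon'}$$

at which every $b_i\le\varepsilon'$. The loss decreases along gradient flow. By (5), $b_i(t)\le\kappa N\varepsilon'=\varepsilon$ for all $t\ge t_0$. Substituting $\alpha$, $\varepsilon'$ and $\Lambda$ gives the bound. □

## F.2 Lower Bound

*Proof of Theorem 6.1(ii).* **Construction.** Put $k=L-2\ge1000$ and $N=m-1$. Divide $N$ prefixes into groups of size $k$. Each prefix contains its own full cue, the $k$ distractors assigned to its group, and the common query $q$.

All targets are $(A,B)$. Full cues have association $(A,B)$, the query has $(A,C)$, and group distractors have $(D,C)$, where these four outputs are distinct. Take $V\ge3e^G$, with an unused output. The original conditions hold, and there are $N+1=m$ distractors.

By symmetry, all full cues have one score $f$, and all group distractors have one score $u$. Let $y$ be the query score, and put $Z=e^f+ke^u+e^y$. Conservation of the total score gives $y=-N(f+u)$.

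Every output probability is at most $e^G/V\le1/3$. So the costs $c_q$ and $c_u$ satisfy $c_q,\,c_u-c_q\in[2G/3,4G/3]$. In particular, $c_q\le\frac23c_u$ and $\bar c\le c_u\le3G$. Group distractors have the largest cost, so $u\le0\le f$.

**Change of variables.** Put $\lambda=1-e^{-f}$ and $\xi=e^{-u}$. Equation (3) gives

$$\dot\lambda=\frac{\eta\bar c}Z,\qquad\dot\xi=\frac{\eta k(c_u-\bar c)}Z,\qquad y=N\log\big(\xi(1-\lambda)\big).$$

By Theorem 3.3, $\lambda$ increases from zero to one. Using it as the time variable,

$$\frac{d\xi}{d\lambda}=k\,\frac{e^fc_u+e^y(c_u-c_q)}{ke^uc_u+e^yc_q}\ge\frac{k(3+e^y)}{3k+2e^y}.$$

The last expression increases with $y$. It exceeds $5/4$ when $y\ge0$, and it exceeds $k/5$ when $y\ge\log k$.

**The near cue takes over.** Initially $y=0$ and $dy/d\lambda>0$. As long as $y\ge0$,

$$\xi(1-\lambda)\ge(1+\tfrac54\lambda)(1-\lambda).$$

The right side exceeds one on $(0,1/10]$, so $y$ stays positive there. At $\lambda=1/10$ we have $\xi\ge9/8$ and $y\ge N\log(81/80)>\log k$, because $N\ge k\ge1000$.

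From then on, as long as $y\ge\log k$,

$$\xi(1-\lambda)\ge\Big(\frac98+\frac k5\Big(\lambda-\frac1{10}\Big)\Big)(1-\lambda).$$

The right side is concave in $\lambda$ and is at least $81/80$ at both $\lambda=1/10$ and $\lambda=3/4$. Thus $y>\log k$ throughout $[1/10,3/4]$. For $\lambda\in[1/2,3/4]$, the right side is at least $k/50$, so $e^y\ge(k/50)^N$.

**Duration.** On this last interval, $\dot\lambda\le3\eta G(50/k)^N$. Crossing it takes time at least $(k/50)^N/(12\eta G)$. Throughout the crossing, each full cue receives attention at most $e^{f-y}\le4(50/k)^N<1/2$. □

# G Extension to General Readouts

The proofs of Theorems 3.3, 4.1 and 6.1(i) use the readouts only through the properties of the costs: they are smooth, zero on $\mathcal F$, and in $[c_-,c_+]$ on $\mathcal R$.

Consider arbitrary frozen readouts, as in Appendix F of Anonymous (2027). For $y\ne y_i^{(h)}$, define the margins

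$$M_{i,h,y}(x)=\big(e_{y_i^{(h)}}-e_y\big)^\top\widehat W_{uv}^{(h)}e_x.$$

**Proposition G.1.** *Let $\mathcal U=\mathcal F\cup\mathcal R$ be a partition such that every prefix meets both parts. In each prefix, suppose that all tokens of $\mathcal F$ have the same margins. Suppose also that each token of $\mathcal R$ has no margin larger than theirs and at least one smaller. Then Theorems 3.3, 4.1 and 6.1(i) hold, with constants $0<c_-\le c_+$ determined by the readouts and head weights.*

*Proof.* For $x\in\mathcal F_i$ and any token $u$ of prefix $i$, the cost is

$$c_{i,u}=\partial_{a_u}\ell_i-\partial_{a_x}\ell_i=\sum_h\omega_h\sum_{y\ne y_i^{(h)}}p_h(y\mid X_i)\big[M_{i,h,y}(x)-M_{i,h,y}(u)\big].$$

It vanishes for $u\in\mathcal F$. For $u\in\mathcal R$, it is smooth and strictly positive on the compact attention simplex, so it lies between two positive constants. Lemmas 3.1 and B.1 therefore hold, and the remaining proofs are unchanged. □
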